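# Parent Assignment Stays Hard on Noisy Data for the MDL, AIC, and NML Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ observations of $n$ binary attributes, the parent assignment problem asks which attributes describe the last one at the least penalized cost. Koivisto proved the problem hard using data that can be fitted exactly, and noted that such data need not be typical. We study the problem after every entry has been flipped independently with probability $p$. For every fixed rational $p\in(0,1/2)$, minimizing the MDL cost remains LOGSNP-hard. For the MDL, AIC, and NML costs we find the exact approximation threshold, $1/H(p)$, where $H$ is the binary entropy: the empty set attains this ratio asymptotically when $n\le 2^{\sqrt m}$, and every smaller constant ratio is W[1]-hard. The NML cost can be minimized in time $n^{O((\log m)/p)}$ with high probability, whereas at $p=m^{-\delta}$, for fixed rational $\delta\in(0,1)$, approximating it to the ratio $(1-\epsilon)/H(p)$ is NP-hard. All hardness results are under randomized reductions.

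## 1 Introduction

Score-based learning of Bayesian networks repeatedly calls for a good parent set of a single attribute. Koivisto [1] studied this task under the full-multinomial model. He showed that approximating the MDL or AIC cost to a ratio below 2 is LOGSNP-hard, and gave evidence against every constant ratio. For the NML cost he proved NP-completeness when a bound on the number of parents is part of the input, and left approximability open.

These reductions depend on an exact fit. A dominating set of the input graph determines the child without error, so further parents are useless, while a single conflict is made expensive by repeating the observations. Measurement noise destroys this argument: the intended parents no longer fit exactly, and further parents may improve the fit. Koivisto observed that his instances may be atypical and asked for conditions on the data that would make the problem tractable. Noise is a natural candidate, since small random perturbations remove worst-case behavior in other settings [2, 3].

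This paper determines how much of the hardness survives noise. An adversary chooses a binary data matrix, each entry is flipped independently with probability $p$, and the cost is to be minimized on the resulting matrix. We prove three results. Hardness is always under randomized reductions, and the constants $p$ and $\delta$ are rational.

First, MDL parent assignment is LOGSNP-hard for every fixed $p\in(0,1/2)$. Thus the problem stays hard when 99% of the entries are overwritten by fair coin flips, and even when the rows are independent and identically distributed.

Second, for fixed $p$ the MDL, AIC, and NML costs have the same sharp approximation threshold. If $n\le 2^{\sqrt m}$, the empty parent set is within $1/H(p)+o(1)$ of the optimum with high probability. (For AIC this statement uses Akaike's normalization; see Sect. 2.1.) No polynomial-time algorithm attains a smaller constant ratio unless W[1] has randomized fixed-parameter algorithms. For example, the threshold is about 12.4 at $p=0.01$, and it falls to Koivisto's ratio 2 at $p\approx0.11$.

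Third, constant noise removes the contrast between NML and the other two costs, which can always be minimized in quasi-polynomial time. With high probability the NML cost can be minimized in time $n^{O((\log m)/p)}$. On the other hand, at $p=m^{-\delta}$ with $0<\delta<1$, the ratio $(1-\epsilon)/H(p)$ is NP-hard. Without noise the same reduction rules out the ratio $m^{1-\epsilon}$ unless NP $\subseteq$ BPP, which answers the approximability question for NML raised in [1].

Section 2 defines the costs and the noise model. Sections 3, 4, and 5 prove the three results in order. In Sect. 6 we discuss open problems and related work.

## 2 Preliminaries

Let $X$ be a 0–1 matrix of size $m\times n$, with $m\ge8$ and $n\ge2$. We write $y$ for the child attribute $x_n$, and $x_S$ for the attributes in $S\subseteq\{1,\dots,n-1\}$. Logarithms are to base 2 and are not rounded, and $H(t)=-t\log t-(1-t)\log(1-t)$.

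### 2.1 The Three Costs

A set $S$ partitions the rows into *cells*, one for each value $u$ of $x_S$ that occurs. Let $c(S)$ be the number of cells. If cell $u$ has $m_u$ rows, of which $m_{u1}$ have $y=1$, then the negative maximum log-likelihood is
$$\beta(S)=\sum_u m_uH(m_{u1}/m_u).$$
The cost of $S$ is $\gamma(S)=\alpha(S)+\beta(S)$, where the penalty $\alpha$ is one of
$$\alpha_{\rm MDL}(S)=2^{|S|-1}\log m,\qquad \alpha_{\rm AIC}(S)=2^{|S|}\log e,\qquad \alpha_{\rm NML}(S)=\sum_u\log C(m_u).$$
Here $C(b)=\sum_{j=0}^b\binom bj(j/b)^j(1-j/b)^{b-j}$. This choice makes $2^{-\gamma_{\rm NML}(S)}$ a probability distribution on the child column.

Our AIC penalty is Akaike's penalty of one nat per parameter, expressed in bits. In [1] the factor $\log e$ is omitted. Our hardness results hold under either convention, but the upper bound of Theorem 3 uses the factor.

Every term of $C(b)$ is at most 1, and the two extreme terms equal 1. Hence $2\le C(b)\le b+1$, and for each of the three penalties
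$$c(S)\le\alpha(S)\le2^{|S|}\log(m+1);\qquad\text{moreover,}\quad \alpha_{\rm NML}(S)\le c(S)\log(m+1).\tag{1}$$

Put $\varphi(t)=1-H((1+t)/2)$ and $\kappa=1/(2\ln2)\approx0.721$. The series $\varphi(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1)\ln2)$ has positive coefficients with sum 1. So, for $|t|\le1$,
$$\varphi(t)\le t^2\qquad\text{and}\qquad 0\le\varphi(t)-\kappa t^2\le t^4.\tag{2}$$

**Lemma 1.** *Let $S$ be any set of parents.*

*(a) Deleting a row does not increase $\beta(S)$. Replacing a row changes $\beta(S)$ by at most $\log(em)$.*

*(b) If some function of $x_S$ differs from $y$ on at most $tm$ rows, where $t\le1/2$, then $\beta(S)\le mH(t)$.*

*Proof.* Let $f(b)=b\log b$ and $\Delta(b)=f(b+1)-f(b)$. Then $\Delta$ is increasing and $0\le\Delta(b)\le\log(e(b+1))$. A cell with $a$ ones and $b$ zeros contributes $f(a+b)-f(a)-f(b)$. Adding a one raises this by $\Delta(a+b)-\Delta(a)$, which lies in $[0,\log(em)]$ when $a+b<m$. Adding a zero is symmetric. This proves (a).

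For (b), a cell on which the function errs $e_u$ times contributes $m_uH(e_u/m_u)$. The claim follows from the concavity of $H$. □

### 2.2 Parent Assignment Under Noise

The *$p$-perturbation* $\tilde X$ of $X$ is obtained by flipping each entry, including those of the child, independently with probability $p$.

> **Noisy Parent Assignment** $(\alpha,p)$
> *Input:* The $p$-perturbation $\tilde X$ of a 0–1 matrix $X$.
> *Output:* A set $S$ that minimizes $\gamma(S)$ on $\tilde X$.

From now on, cells and costs refer to $\tilde X$, and $OPT$ denotes the minimum cost. An algorithm *solves* the problem if, for every $X$, it returns an optimal set with probability at least $2/3$ over the noise and its own coins. It *approximates* the problem to the ratio $R$ if it likewise returns a set of cost at most $R\cdot OPT$.

Our reductions draw the rows of $X$ independently from one distribution and then add the noise themselves. The lower bounds therefore hold even for algorithms that also see $X$. We ignore the exponentially small error of sampling rational probabilities with fair coins.

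We use McDiarmid's inequality in the following form [4]. If changing one of $m$ independent arguments changes a function by at most $\Delta$, then the function falls $\lambda$ or more below its mean with probability at most $\exp(-2\lambda^2/(m\Delta^2))$.

## 3 MDL Parent Assignment Is Hard at Every Fixed Noise Rate

In a directed graph, a node $v$ *dominates* a node $i$ if $v=i$ or $(i,v)$ is an arc. As in [1], we reduce from the following problem.

> **Log Dominating Set**
> *Instance:* A directed graph with $N$ nodes.
> *Question:* Are there at most $k=\lceil\log N\rceil$ nodes that together dominate every node?

**Theorem 1** ([5]). *Log Dominating Set is LOGSNP-complete.*

In place of an exact fit we use a faint correlation. A choice of $k$ nodes will yield a parity that is correlated with the child, and each undominated node will cancel a part of the correlation. We then choose the number of rows so that $k$ nodes are worth their penalty but $k+1$ nodes are not.

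In this section the attributes take values $\pm1$. Put $\rho=1-2p$, and fix an integer $L\ge10$ such that $\theta=\rho^L\le1/4$. Asymptotic notation refers to $N\to\infty$ with $p$ fixed.

An *item* is a pair $(j,v)$, where $1\le j\le k$ and $v$ is a node. Each item owns $L$ columns, so $n=kNL+1$. A row of $X$ is drawn as follows.

1. Draw independent uniform signs $\sigma_1,\dots,\sigma_k$. Independently draw a *type* $\tau$, which is $0$ with probability $1/2$ and otherwise a uniformly random node.
2. If $\tau=0$, set $y=\prod_j\sigma_j$, and set $z_{jv}=\sigma_j$ for all items.
3. If $\tau$ is a node, set $y=-\prod_j\sigma_j$. Let $z_{jv}$ be a fresh uniform sign if $v$ dominates $\tau$, and let $z_{jv}=\sigma_j$ otherwise.
4. Independently for each item $(j,v)$, fill its columns with $L$ uniform signs conditioned on having product $z_{jv}$.

An item is *open* in $S$ if all its columns belong to $S$. Let $a_j$ be the number of open items with first coordinate $j$. We call $S$ a *transversal* if every $a_j$ equals 1. A transversal names $k$ nodes, possibly with repetitions, and we let $U(S)$ be the number of nodes that they leave undominated.

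**Lemma 2.** *A perturbed row has the following properties.*

*(a) For all $S$ and $u$, we have $|\mathrm E[y\mid x_S=u]|\le\rho\theta^k\prod_ja_j$.*

*(b) If $S$ is a transversal, then $x_S$ is uniformly distributed, and for all $u$,*
$$|\mathrm E[y\mid x_S=u]|=b(S):=\tfrac12\rho\theta^k\,(1-U(S)/N).$$

*Proof.* Given $z_{jv}$, the perturbed columns of the item take the value $w\in\{\pm1\}^L$ with probability $2^{-L}(1+\theta z_{jv}\prod_iw_i)$. So any proper subset of them is uniform and independent of everything outside the item. All $L$ of them are uniform given their product $\tilde z_{jv}$, which equals $z_{jv}$ times an independent sign of mean $\theta$. It therefore suffices to condition on the products $\tilde z$ of the open items.

Condition also on $\tau$. The variables belonging to different indices $j$ are then independent. We observe at most $a_j$ noisy copies of $\sigma_j$, so by Bayes' rule its conditional mean has absolute value at most $\tanh(a_j\operatorname{artanh}\theta)\le a_j\theta$. The noise on the child contributes a factor $\rho$. Multiplying these bounds and averaging over $\tau$ gives (a).

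For a transversal, the $k$ products are independent and uniform under every type, and hence independent of $\tau$. Given $\tau$ and the products, the mean of $y$ is $\rho\theta^k\prod\tilde z$ if $\tau=0$, the negative of this if $\tau$ is an undominated node, and zero otherwise. Averaging gives (b). □

Let $q=2^{kL}\ge N^{10}$, and write
$$W=m\rho^2\theta^{2k},\qquad P=\tfrac12q\log m.$$
Thus $P$ is the penalty for $kL$ parents. Let $m\ge8$ be the least power of two for which $W\ge8P$. Doubling $m$ at most doubles $W/P$, so
$$8P\le W\le16P.\tag{3}$$
The number $m$ is polynomial in $N$, and $m/q\ge\theta^{-2k}\ge N^4$.

We next estimate the *gain* $\Gamma(S)=m-\beta(S)$. For transversals, the estimate must be precise enough to detect one undominated node.

**Lemma 3.** *With probability $1-o(1)$, every $S$ with $|S|\le\log m$ satisfies*
$$\Gamma(S)\le2W\prod_ja_j^2+3\cdot2^{|S|}+8k^3,\tag{4}$$
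*and every transversal $S$ with $|S|<(k+1)L$ satisfies, uniformly in $S$,*
$$\Gamma(S)=\kappa\big(2^{|S|}+m\,b(S)^2\big)+o(q/N).\tag{5}$$

*Proof.* There are $\exp(O(k^2))$ sets to consider. It suffices to show that a fixed $S$ fails with probability $\exp(-\Omega(k^3))$.

Condition on the columns in $S$. The entries of the child are then independent, with mean $b_u=\mathrm E[y\mid x_S=u]$ in cell $u$. Let $d_u$ be their sum over the cell, and put
$$Y_u=d_u^2/m_u,\qquad Z_u=(d_u-m_ub_u)/\sqrt{m_u}.$$
Since $\Gamma(S)=\sum_um_u\varphi(d_u/m_u)$, the inequalities (2) give
$$\Gamma(S)\le\sum_uY_u,\qquad 0\le\Gamma(S)-\kappa\sum_uY_u\le\sum_uY_u^2/m_u.\tag{6}$$

The $Z_u$ are independent, and $\mathrm Ee^{\lambda Z_u}\le e^{\lambda^2/2}$ for all real $\lambda$, by Hoeffding's lemma. Averaging over a centered Gaussian $\lambda$ of variance $1/2$ gives $\mathrm Ee^{Z_u^2/4}\le\sqrt2$. By Markov's inequality,
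$$\sum_uZ_u^2\le(2\ln2)\,2^{|S|}+4k^3$$
except with probability $e^{-k^3}$. Now $Y_u\le2Z_u^2+2m_ub_u^2$, so (6) and Lemma 2(a) yield (4).

For (5), write $r=2^{|S|}=\Theta(q)$, $\mu=m/r=\Omega(N^4)$, and $b=b(S)$. As $x_S$ is uniform, the Chernoff bound shows that all $r$ counts $m_u$ lie in $[\mu/2,2\mu]$, except with probability $\exp(-\Omega(N^4))$. Condition on columns with this property. By (3), we have $m_ub^2\le W/(2q)=O(k)$. Hence, for large $N$,
$$\Pr[Y_u>3k^4]\le\Pr[|Z_u|>k^2]\le2e^{-k^4/2}.$$
Truncate every $Y_u$ at $3k^4$. This changes their sum with probability $\exp(-\Omega(k^4))$. Since $Y_u\le m$, it changes the expected sum by $o(1)$. By Hoeffding's inequality, the truncated sum is within $k^6\sqrt r$ of its mean, except with probability $2e^{-2k^4/9}$.

Finally, $\mathrm EY_u=1-b^2+m_ub^2$. Outside the exceptional events, (6) therefore gives
$$\Gamma(S)=\kappa(r+mb^2)+O\big(rb^2+k^6\sqrt r+rk^8/\mu\big).$$
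Each error term is $o(q/N)$, because $b^2\le N^{-4}$, $\sqrt q\ge N^5$, and $\mu=\Omega(N^4)$. □

**Theorem 2.** *Let $p\in(0,1/2)$ be a fixed rational number. If Noisy Parent Assignment $(\alpha_{\rm MDL},p)$ can be solved in polynomial time, then $\mathrm{LOGSNP}\subseteq\mathrm{RP}$.*

*Proof.* Suppose that $N$ is large, the graph has a dominating set $\{v_1,\dots,v_k\}$, and the conclusions of Lemma 3 hold. We show that every optimal set is a transversal with $U(S)=0$.

Let $S^*$ consist of the columns of the items $(j,v_j)$. By (3) and (5),
$$\gamma(S^*)-m=P-\kappa q-\kappa W/4+o(q/N)<-0.4P.$$
Let $S$ be optimal. Then $|S|\le\log m$, as the penalty of a larger set exceeds $\gamma(\emptyset)$. Since $\log m\ge12$, inequality (4) gives
$$\gamma(S)-m\ \ge\ \tfrac12\alpha(S)-32P\prod_ja_j^2-8k^3.\tag{7}$$
This excludes the following three cases.

- Some $a_j$ is zero. The right side of (7) is then at least $-8k^3>-0.4P$.
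- All $a_j$ are positive and $t=\sum_j(a_j-1)\ge1$. Then $\prod_ja_j^2\le4^t$ and $\alpha(S)\ge2^{10t}P$, so the right side is positive.
- The set $S$ is a transversal with $|S|\ge(k+1)L$. Then $\alpha(S)\ge2^{10}P$, and the right side is again positive.

So $S$ is a transversal to which (5) applies, and
$$\gamma(S)-\gamma(S^*)=(2^{|S|}-q)\Big(\frac{\log m}2-\kappa\Big)+\frac{\kappa W}4\Big(1-\Big(1-\frac{U(S)}N\Big)^2\Big)+o(q/N).$$
The first term is nonnegative. If $U(S)\ge1$, the second is at least $\kappa W/(4N)\ge\kappa q(\log m)/N$, contrary to the optimality of $S$. Hence $U(S)=0$.

To decide Log Dominating Set, we sample $\tilde X$, run the assumed algorithm, and accept if it returns a transversal with $U(S)=0$. A positive instance is accepted with probability at least $2/3-o(1)$, and a negative instance is never accepted. Theorem 1 completes the proof. □

## 4 The Approximation Threshold Is $1/H(p)$

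Throughout this section, $\alpha$ is any of the three penalties.

### 4.1 Approximating to a Ratio Above $1/H(p)$ Is Easy

The noise in the child column has entropy $mH(p)$, so a fixed parent set cannot be expected to cost less than that. To treat all parent sets at once, we show that they induce few distinct partitions.

**Lemma 4.** *For every $X$ and every $p\in(0,1/2]$, with probability at least $1-m^{-2}$, the parent sets induce at most $n^{O((\log m)/p)}$ distinct partitions of the rows of $\tilde X$. The implied constant is absolute.*

*Proof.* Put $s=\lceil6(\ln m)/p\rceil$ and $t=\lceil3(\ln n)/p\rceil$. If some set of $s$ columns has at most $m-t$ cells, then there is a forest with $t$ edges on the rows such that adjacent rows agree in all $s$ columns.

Fix the forest and the columns, and expose the entries from the roots outwards. Each nonroot entry agrees with its predecessor with conditional probability at most $1-p$. By the union bound, the probability that such a forest and such columns exist is at most
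$$n^sm^{2t}e^{-pst}\le e^{-pst/3}\le m^{-2}.$$
Here we used that both $n^s$ and $m^{2t}$ are at most $e^{pst/3}$.

Outside this event, every set of at least $s$ columns has more than $m-t$ cells. Its partition is then described by a forest with fewer than $t$ edges, and there are at most $m^{2t}$ such forests. The smaller sets contribute at most $n^s$ partitions. Both numbers are $n^{O((\log m)/p)}$. □

**Theorem 3.** *Fix $p\in(0,1/2)$. Uniformly over all $X$ with $n\le2^{\sqrt m}$, with probability $1-o(1)$ as $m\to\infty$,*
$$\gamma(\emptyset)\le\big(1/H(p)+o(1)\big)\,OPT.$$

*Proof.* Condition on the first $n-1$ columns of $\tilde X$, and assume that they satisfy the conclusion of Lemma 4. The entries of the child are independent, and each equals 1 with probability $p$ or $1-p$. We claim that $\mathrm E\gamma(S)\ge mH(p)$ for every $S$.

For NML this is Gibbs' inequality, as $2^{-\gamma(S)}$ is a probability distribution. For the other two costs, consider a cell with $b$ rows. Let $\hat\pi$ be its fraction of ones, and let $\pi=\mathrm E\hat\pi\in[p,1-p]$. Bounding relative entropy by the $\chi^2$-divergence gives
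$$H(\pi)-\mathrm EH(\hat\pi)=\mathrm E\,D(\hat\pi\,\|\,\pi)\le\frac{\operatorname{Var}\hat\pi}{\pi(1-\pi)}\log e\le\frac{\log e}b.$$
Thus $\mathrm E\beta(S)\ge mH(p)-c(S)\log e$. Both penalties are at least $c(S)\log e$, so the claim follows.

The deviation $\gamma(S)-\mathrm E\gamma(S)=\beta(S)-\mathrm E\beta(S)$ depends on $S$ only through its partition. By Lemma 1(a) and McDiarmid's inequality, it is below $-m^{4/5}$ with probability at most $\exp(-2m^{3/5}/\log^2(em))$. There are only $\exp(O(\sqrt m\log m))$ partitions. So $OPT\ge mH(p)-m^{4/5}$ with probability $1-o(1)$, while $\gamma(\emptyset)\le m+\log(m+1)$. □

### 4.2 Approximating to a Ratio Below $1/H(p)$ Is Hard

For a matching lower bound, every parent set of a negative instance must cost nearly $m$ bits. There are two ways for this to happen: the parents may say nothing about the child, or they may isolate the rows. The next lemma allows a mixture of the two, which we will need in Sect. 5.

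Suppose that a perturbed row is generated together with a hidden *type*. A type is *blind* for $S$ if, given that type, $y$ is a fair coin independent of $x_S$. It is *scattered* for $S$ if, given that type, every value of $x_S$ has probability at most $m^{-3}$.

**Lemma 5.** *Let $n\le\sqrt m$, and let the rows with their types be independent and identically distributed. Suppose that, for every $S$, the type is blind or scattered for $S$ with probability at least $1-\zeta$. Then $OPT\ge(1-\zeta-o(1))m$ with probability $1-o(1)$, where the $o(1)$ terms depend only on $m$.*

*Proof.* Fix $S$ and condition on the types. Let $I$ be the set of rows of scattered type, and let $J$ be the set of the remaining rows of blind type. A row of $I$ shares its cell with another row with probability at most $m^{-2}$. So the expected number of singleton cells within $I$ is at least $|I|-1$.

Let $\beta_J$ and $c_J$ be the values of $\beta(S)$ and $c(S)$ computed on the rows of $J$ alone. Given $x_S$ on these rows, their child entries are independent fair coins. The average of $b$ uniform signs has mean square $1/b$. By (2), a cell with $b$ rows of $J$ therefore contributes at least $b-1$ to $\beta_J$ in expectation. Hence $\mathrm E[\beta_J+c_J]\ge|J|$.

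By Lemma 1(a) we have $\beta(S)\ge\beta_J$, and the singleton cells within $I$ are not counted in $c_J$. Averaging over the types gives
$$\mathrm E[\beta(S)+c(S)]\ge(1-\zeta)m-1.$$
Replacing a row changes $\beta(S)+c(S)$ by at most $\log(2em)$. We apply McDiarmid's inequality with $\lambda=m^{4/5}$ and take a union bound over the at most $2^{\sqrt m}$ sets. The lemma follows, since $\gamma(S)\ge\beta(S)+c(S)$ by (1). □

In a positive instance, the right parents must instead recover the unperturbed child almost surely. We therefore spread each bit over a block of columns, so that small parts of the block reveal nothing while the whole block can be decoded despite the noise. This is the coset coding of Wyner [6] and Ozarow and Wyner [7]. We include a proof of the version we need.

Given $g_0,\dots,g_\ell\in\mathbb F_2^L$, an *encoding* of a bit $z$ is the vector $zg_0+r_1g_1+\dots+r_\ell g_\ell$, where the $r_i$ are fresh uniform bits.

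**Lemma 6.** *For every $p\in(0,1/2)$ there are constants $\nu,\eta>0$ with the following property. Let $\ell=\lfloor\nu L\rfloor$, and let $g_0,\dots,g_\ell$ be uniformly random. With probability $1-o(1)$ as $L\to\infty$:*

*(a) for either value of $z$, any set of at most $\eta L$ coordinates of its encoding is uniformly distributed;*

*(b) some function recovers $z$ from the $p$-perturbation of its encoding with error probability at most $2^{-\eta L}$, for either value of $z$.*

*Proof.* Fix $p'\in(p,1/2)$ and a rational $\nu$ with $0<\nu\le(1-H(p'))/2$. Part (a) holds unless some nonempty set of at most $\eta L$ columns of the matrix with rows $g_1,\dots,g_\ell$ sums to zero. For $\eta<1/2$ this has probability at most $2^{H(\eta)L-\ell}$, which is $o(1)$ if $H(\eta)<\nu$.

For (b), the decoder looks for a unique tuple $(z,r_1,\dots,r_\ell)$ whose vector is within Hamming distance $p'L$ of the received word. It fails only if the noise has weight above $p'L$, or if the vector of some nonzero tuple is within distance $p'L$ of the noise. Neither event depends on the encoded tuple. The first has probability $2^{-\Omega(L)}$. Averaged over the $g_i$, the second has probability at most
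$$2^{\ell+1}2^{(H(p')-1)L}\le2^{1-\nu L}.$$
For small $\eta$ and large $L$ the sum is at most $2^{-2\eta L}$, and Markov's inequality gives (b). □

We reduce from a gap version of maximum likelihood decoding.

**Theorem 4** ([8, Sect. 5]). *For every constant $K\ge1$, the following problem is W[1]-hard with parameter $k$. Given $v_1,\dots,v_N,w\in\mathbb F_2^d$ and $k\ge1$, distinguish positive instances, where $w$ is a sum of at most $k$ of the $v_j$, from negative instances, where $w$ is not a sum of at most $Kk$ of them.*

**Theorem 5.** *Fix a rational $p\in(0,1/2)$ and a constant $R<1/H(p)$. Let $\alpha$ be the MDL, AIC, or NML penalty. If Noisy Parent Assignment $(\alpha,p)$ can be approximated to the ratio $R$ in polynomial time, then every problem in W[1] has a bounded-error randomized fixed-parameter algorithm. This holds even if the algorithm is only required to work when $n\le\sqrt m$.*

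*Proof.* Take $\eta$ from Lemma 6, and take an instance of the problem in Theorem 4 with $K=\lceil9/(p\eta)\rceil$. For a large constant $L_0$, put
$$L=\lceil(\log N)/k\rceil+k+L_0,\qquad m=2^{3kL},\qquad n=NL+1.$$
Then $m\le2^{O(k^2)}N^3$ and $n\le2^{kL}L+1\le\sqrt m$. All $o(1)$ terms below tend to zero with growing $L_0$, uniformly over the instances.

Draw $g_0,\dots,g_\ell$ once, and assume that they satisfy Lemma 6. To generate a row of $X$, draw a uniform $a\in\mathbb F_2^d$ and set $y=\langle a,w\rangle$. For each $j$, fill a block of $L$ columns with an independent encoding of $z_j=\langle a,v_j\rangle$.

Suppose first that $w$ is a sum of at most $k$ of the vectors, and let $S$ consist of their blocks. By (1),
$$\alpha(S)\le m^{1/3}\log(m+1)=o(m).$$
Decode these blocks and add the results. This predicts the perturbed child with error probability at most $p+k2^{-\eta L}$, which is $p+o(1)$ because $k\le L$. The rows are independent, so with probability $1-o(1)$ the fraction of errors is at most $p+o(1)$. Lemma 1(b) then gives
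$$OPT\le(H(p)+o(1))\,m.\tag{8}$$

Suppose next that the instance is negative. We apply Lemma 5 with a single type. If $|S|\ge9kL/p$, then the noise ensures that each value of $x_S$ has probability at most $(1-p)^{|S|}\le e^{-9kL}\le m^{-3}$. So the type is scattered.

If $|S|<9kL/p$, let $T$ be the set of blocks in which $S$ has more than $\eta L$ columns. Then $|T|<Kk$, so $w$ lies outside the span of $\{v_j:j\in T\}$. Consequently $\langle a,w\rangle$ is a fair coin independent of $(z_j)_{j\in T}$. By Lemma 6(a), the columns of $S$ in the other blocks are uniform and independent of $a$ and of the blocks in $T$. Thus $y$ is a fair coin independent of $x_S$. This remains true after the perturbation, so the type is blind. Lemma 5 now gives, with probability $1-o(1)$,
$$OPT\ge(1-o(1))\,m.\tag{9}$$

Fix a rational $t$ with $RH(p)<t<1$. Run the assumed algorithm on $\tilde X$, evaluate the cost of its output to within one bit, and accept if the value is below $tm$. By (8) and (9), the answer is correct with probability at least $2/3-o(1)$. The running time is $2^{O(k^2)}$ times a polynomial in the size of the instance. □

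## 5 The Complexity of NML Parent Assignment Depends on the Noise Rate

An optimal NML parent set may be large, and this is what permits the NP-completeness result of [1]. However, the NML cost of a set depends only on its partition of the rows. Lemma 4 therefore yields an algorithm.

**Theorem 6.** *There is a deterministic algorithm that always finds an NML-optimal parent set. For every $X$ and every $p\in(0,1/2]$, its running time on $\tilde X$ is $n^{O((\log m)/p)}$ with probability at least $1-m^{-2}$.*

*Proof.* For $j=0,\dots,n-1$, maintain the list of distinct partitions induced by subsets of the first $j$ columns, with one inducing set for each. To advance $j$, refine every listed partition by the next column, add the results to the list, and remove duplicates. Finally, return a listed set of least cost. Costs can be compared exactly in polynomial time, since $2^{\gamma_{\rm NML}(S)}$ is an explicitly given rational number with polynomially many digits. The running time is polynomial in $m$, $n$, and the number of partitions, which Lemma 4 bounds. □

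For constant $p$ this time is quasi-polynomial. More generally, if $p\ge m^{-o(1)}$, the problem is not NP-hard unless NP has randomized algorithms that run in time $2^{N^{o(1)}}$ on inputs of length $N$. We now show that NP-hardness returns when $p$ is polynomially small.

> **Label Cover**
> *Input:* A bipartite graph with node set $V$ and edge set $E$, an alphabet $\Sigma$, and a map $\pi_\tau:\Sigma\to\Sigma$ for each edge $\tau$.
> *Output:* A labeling $h:V\to\Sigma$ that satisfies as many edges as possible. An edge $\tau=(v,w)$, with $v$ on the left, is *satisfied* if $\pi_\tau(h(v))=h(w)$.

**Theorem 7** ([9, 10]). *For every $\xi>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances of Label Cover where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\xi$ of them.*

**Theorem 8.** *Fix a rational $\delta\in(0,1)$ and any $\epsilon\in(0,1)$, and let $p=m^{-\delta}$. If Noisy Parent Assignment $(\alpha_{\rm NML},p)$ can be approximated to the ratio $(1-\epsilon)/H(p)$ in polynomial time for all large $m$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

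*Proof.* Choose an integer $D$ such that $D\delta$ and $D(1-\delta)$ are integers of size at least 8. Put $B=4D$, and take a sufficiently large instance from Theorem 7 with $\xi=\epsilon/(2B^2)$. Let
$$L=\lceil\log(|V|+|E|)\rceil,\qquad m=2^{DL}.$$
Then $m$ is polynomial in the size of the instance, $p\le2^{-8L}$, and $pm\ge2^{8L}$.

An *item* is now a pair in $V\times\Sigma$. A row has $L$ bits, called *shares*, for each item, and one *indicator* bit for each edge. Each of these bits is written in three identical columns. Hence $n\le2^{2L}\le\sqrt m$ for large $L$. A row of $X$ is drawn as follows.

1. Draw a uniform edge $\tau=(v,w)$, the type of the row. Set its indicator to 1 and the other indicators to 0.
2. Draw independent uniform bits $y$ and $r_b$ for $b\in\Sigma$.
3. For all $a,b\in\Sigma$, give the item $(v,a)$ uniform shares with sum $r_{\pi_\tau(a)}+y$, and the item $(w,b)$ uniform shares with sum $r_b$. Sums are modulo 2, and the items are treated independently.
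4. Set all other shares to 0.

Suppose first that a labeling $h$ satisfies every edge. Let $S^*$ consist of the indicator columns and the columns of the items $(v,h(v))$ for $v\in V$. Before the perturbation, $x_{S^*}$ takes at most $|E|2^{2L}\le2^{3L}$ values. It also determines $y$, which is the sum of the selected shares at the two ends of $\tau$.

Call a row *bad* if at least two of its entries in $S^*$ are flipped. This has probability at most $(np)^2\le2^{-4L}p$. By Markov's inequality, with probability $1-o(1)$ there are at most $2^{-3L}pm$ bad rows. The other rows show at most $2^{3L}n\le2^{-3L}pm$ values of $x_{S^*}$. By (1),
$$\alpha_{\rm NML}(S^*)\le2^{1-3L}pm\log(m+1)=o(pm).$$
On a row that is not bad, majority votes within the triples recover the unperturbed $x_{S^*}$, and hence the unperturbed child. With probability $1-o(1)$, the child is flipped in at most $(1+o(1))pm$ rows. So some function of $x_{S^*}$ errs on at most $(1+o(1))pm$ rows. Lemma 1(b), the concavity of $H$, and the bound $H(p)\ge p$ give
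$$OPT\le(1+o(1))\,H(p)\,m.\tag{10}$$

Suppose next that no labeling satisfies more than a fraction $\xi$ of the edges, and fix any $S$. Call an item *open* if $S$ contains at least one copy of each of its shares. Let $\Lambda(v)$ be the set of labels $a$ for which $(v,a)$ is open. We divide the edges $\tau=(v,w)$ into three classes.

- *One end has at least $B$ open items.* Any $L-1$ shares of an item at that end are uniform, independently of the other items. Given $\tau$, the unperturbed $x_S$ thus includes $B(L-1)\ge3DL$ independent uniform bits. Independent noise cannot increase the largest probability of a value, so $\tau$ is scattered.
- *Both ends have fewer than $B$ open items, and $\pi_\tau(\Lambda(v))\cap\Lambda(w)=\emptyset$.* The items that are not open reveal nothing about their sums. The open items reveal only $r_b+y$ for $b\in\pi_\tau(\Lambda(v))$ and $r_b$ for $b\in\Lambda(w)$. These bits are jointly independent of $y$, so $\tau$ is blind.
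- *The remaining edges.* Label each node $v$ by an independent uniform member of $\Lambda(v)$, or arbitrarily if this set is empty. Each remaining edge is satisfied with probability at least $B^{-2}$. So these edges form a fraction at most $B^2\xi=\epsilon/2$ of $E$.

By Lemma 5, with probability $1-o(1)$,
$$OPT\ge(1-\epsilon/2-o(1))\,m.\tag{11}$$
On a positive instance, by (10), the assumed algorithm returns a set of cost at most $(1-\epsilon+o(1))m$ with probability at least $2/3-o(1)$. By (11), evaluating the cost of its output distinguishes the two cases with bounded error. □

The construction also settles the noise-free case, with no bound imposed on the number of parents.

**Corollary 1.** *For every $\epsilon\in(0,1)$, it is NP-hard under randomized reductions to distinguish 0–1 matrices whose minimum NML cost is at most $m^\epsilon$ from those whose minimum NML cost is at least $(1-\epsilon)m$. Hence the NML cost cannot be approximated to the ratio $m^{1-\epsilon}$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

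*Proof.* Use the same construction without noise, with an integer $D\ge\max\{16,4/\epsilon\}$. The proof of (11) does not need the noise. On a positive instance, $\beta(S^*)=0$ and $\alpha_{\rm NML}(S^*)\le m^{3/D}\log(m+1)\le m^\epsilon$. The last claim follows by applying the first with $\epsilon/2$. □

## 6 Concluding Remarks

Independent noise does make parent assignment easier, but within definite limits. At a fixed rate it caps the approximation ratio at $1/H(p)$, provided that $n\le2^{\sqrt m}$, and it brings the NML cost within quasi-polynomial time. Under the complexity assumptions stated above, it gives neither a polynomial-time exact algorithm nor a better constant ratio than that of the empty set.

Three questions remain. First, we proved LOGSNP-hardness only for the exact MDL problem. Theorem 5 covers all three costs but rests on an assumption about W[1], and we do not know whether its ratio is also LOGSNP-hard. Second, for the variant of AIC that charges one bit per parameter we proved the lower bound but not the matching upper bound. Third, our distributions have hidden variables, and the perturbed child need not be conditionally independent of the other attributes given a few observed parents. Our lower bounds do not cover data that come with this promise.

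The last point matters when comparing with smoothed analyses of learning. Under product distributions with randomly perturbed biases, decision trees and functions of logarithmically many attributes can be learned in polynomial time [3, 11]. There the attributes are independent and the child is a function of the observed values. Blanc et al. [12] prove lower bounds in that setting for greedy decision tree heuristics. In our model the dependencies are adversarial, and the lower bounds apply to all polynomial-time algorithms. Chickering et al. [13] show that large samples do not make structure learning easy, but their result concerns whole networks with no given ordering.

Finally, several ingredients of our reductions have precedents in noise-free problems. Bhattacharyya et al. [14] used linear combinations of parity equations to prove that it is W[1]-hard to distinguish data fitted by a parity of $k$ attributes from data on which no function of $k$ attributes has a noticeable advantage. This is the closest predecessor of Theorem 5, which must in addition withstand noise in every column and control parent sets of all sizes. Koch et al. [15] replace attributes by parities of blocks to prove the hardness of learning decision trees, and Hirahara [16] combines secret sharing with probabilistically checkable proofs to prove the hardness of learning programs. Sections 3 and 5 use these two ideas. Stronger inapproximability results for parameterized set cover [17, 18] can be fed into the original reduction of [1], but the resulting arguments still rely on an exact fit.
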